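# Transmission Risks in Stationary Service Facilities at Any Prevalence: A Convex-Order Strengthening of the $R_0^{\mathsf{sys}}$ Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Doroudi, Delasay and Wickeham showed that the mean number of infections caused by one infectious customer in a queue is twice the mean number caused among the customers found on arrival. We strengthen this identity to a convex-order inequality, valid in every stationary system and for i.i.d. transmission thresholds with any distribution. It follows that, when customers are independently infectious with any probability, a susceptible customer's infection probability lies between one and two times the probability of infection by the customers found on arrival. Both constants are best possible. The bounds also hold under cumulative exposure with a concave dose-response curve.

We then find the exact generating function of the number of infections in the first-come-first-serve M/G/1 queue (exponential or constant thresholds) and M/M/$c$ queue (exponential thresholds). Finally, we consider GI/M/$c$ queues under non-idling policies that do not observe service requirements or infection status. For thresholds with decreasing failure rate, preemptive last-come-first-serve minimizes the infection probability and first-come-first-serve maximizes it, at every prevalence.

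**Key words:** Disease spread, Service systems, Queueing theory, Overlap times, Convex order

## 1 Introduction

Customers of a congested facility share its air for random lengths of time, so the risk of infection depends on queueing dynamics as well as on the pathogen. Kang et al. (2023) measure this risk by $R_0^{\mathsf{sys}}$, the mean number of infections caused by one infectious customer when all others are susceptible. Their main result (Proposition 1; we follow the numbering of their arXiv version) concerns ergodic systems with Poisson arrivals and a countable state space. It states that

$$R_0^{\mathsf{sys}}=2\sum_{s}\pi(s)\sum_{i=1}^{n(s)}\mathbb P\big(W_i^{(s)}\ge\theta\big).\tag{1}$$

Here $\pi$ is the stationary distribution, $\theta$ is the transmission threshold, and the $W_i^{(s)}$ are the overlaps of an arrival with the $n(s)$ customers it finds in state $s$. The formula is useful because overlaps with later arrivals, which are often much harder to analyze, do not appear in it.

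Eq. (1) gives only a mean, so it does not describe how often one customer infects many. Moreover, when a fraction $p$ of customers is infectious, the resulting estimate $pR_0^{\mathsf{sys}}$ of the infection probability is justified only as $p\to0$, and it can exceed one. Kang et al. (2023, Section 6.2) propose a cumulative exposure model for larger $p$ and conjecture that it is tractable.

Our main result (Proposition 1) shows that (1) is the linear case of an inequality that holds for all increasing concave risk functions and all stationary systems. The inequality rests on a sample-path fact: *the risk that an arrival adds to the customers already present is at most the risk that it incurs from them.* Overlaps with earlier customers therefore determine the infection probability to within a factor of two at every prevalence (Corollary 1). No smaller factor is possible (Proposition 2).

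We also determine, for constant thresholds, when earlier and later customers pose the same risk (Section 4.1). For exponential thresholds we solve the cumulative exposure model exactly in the first-come-first-serve (FCFS) M/G/1 and M/M/$c$ queues (Sections 4.2 and 4.3). For exponential servers, and under a shape condition on the thresholds, we identify the best and worst scheduling policies (Section 5).

## 2 Literature Review

One stream of work following Kang et al. (2023) studies overlap times in particular queues. Palomo and Pender (2021, 2025) and Boxma and Pender (2025) analyze pairwise and maximum overlaps with a single server. Boxma (2024) studies the number of customers met, which is the number of infections when $\theta=0$. Boxma et al. (2025) and Kherani (2025) treat the M/G/$\infty$ queue. Hassin et al. (2023) derive the distributions of exposure size and exposure time while waiting in M/M/$c$/$n$ queues.

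The closest paper to ours is Newman and Pender (2026). They allow arbitrary prevalence and give each susceptible customer one threshold, which a single overlap must exceed. They find the infection probability exactly for G/M/1 queues and approximate it for M/G/1. They also show that infection by earlier and by later customers is equally likely in M/M/1. In their model, our Corollary 1 covers all stationary systems, Proposition 3 characterizes the symmetry, and Proposition 4(b) gives the exact M/G/1 probability. We know of no earlier inequality like Proposition 1 for general systems.

Several of our tools are classical. We use the mass-transport principle (Lyons and Peres 2016, Chapter 8). We also use the fact that the customers found by an arrival all meet one another, which is the elimination property of interval graphs (Fulkerson and Gross 1965). The exact calculations build on the joint transform of Wishart (1961) and on age-based descriptions of a queue (Sengupta 1989). The interchange argument of Section 5 descends from those of Kingman (1962) and Vasicek (1977) for waiting times. Kang et al. (2023, Section 5.2) already observe informally that memoryless thresholds favor serving new arrivals first.

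## 3 Modeling Disease Transmission at Arbitrary Prevalence

Index customers by the integers in order of arrival, allowing ties. Customer $j$ is present during $[A_j,D_j)$. The overlap of customers $i$ and $j$ is

$$O_{ij}=\big(\min(D_i,D_j)-\max(A_i,A_j)\big)^+ .$$

We call the system *stationary* if the sequence $(A_{j+1}-A_j,\,D_j-A_j)_{j\in\mathbb Z}$ is stationary and each customer almost surely has finitely many positive overlaps. This allows correlated or batch arrivals, general service times, networks, abandonment and arbitrary scheduling.

We tag customer $0$ and set $A_0=0$. Its positive overlaps with earlier customers, in decreasing order, form the list $\mathbf W=(W_1,\dots,W_N)$. In the setting of (1), PASTA shows that $\mathbf W$ consists of the $W_i^{(s)}$, with $s$ drawn from $\pi$.

Let $\theta_j\ge0$ be i.i.d. thresholds, independent of the queue, and put $F(t)=\mathbb P(\theta<t)$. If customer $0$ is the only infectious customer, it infects

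$$K=\sum_{j\ne0}I\{O_{0j}>\theta_j\}$$

others, and $R_0^{\mathsf{sys}}=\mathbb E[K]$. Throughout, the superscripts $\mathsf B$ (before) and $\mathsf A$ (after) restrict a quantity to the customers $j<0$ and $j>0$, respectively.

### 3.1 The infection probability

Let $\xi_j$ indicate that customer $j$ is infectious. The $\xi_j$ are i.i.d. with mean $p\in(0,1)$ and independent of everything else. Put $q=1-p$. Newly infected customers do not transmit during their visit. We write $P(p)$ for the probability that a susceptible tagged customer is infected, under one of three models.

1. **Pairwise thresholds.** Infection occurs if $O_{0j}>\theta_j$ for some infectious $j$. With $g(t)=1-pF(t)$,
$$1-P(p)=\mathbb E\prod_{j\ne0}g(O_{0j})=\mathbb E\big[q^K\big].\tag{2}$$
2. **Personal threshold** (Newman and Pender 2026). The same $\theta$ is used for every $j$. Conditionally on $\theta$, this is Model 1 with a constant threshold.
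3. **Cumulative exposure** (Kang et al. 2023). Infection occurs if $X=\sum_{j\neq0}\xi_jO_{0j}$ exceeds $\theta$. Thus $P(p)=\mathbb E[F(X)]$.

By (2), finding $P(p)$ for all $p$ in Model 1 is equivalent to finding the distribution of $K$. If $\theta\sim\mathrm{Exp}(\alpha)$, then $g(t)=q+pe^{-\alpha t}$ and $\mathbb E[q^K]=\mathbb E[e^{-\alpha X}]$, so Models 1 and 3 have the same infection probability.

## 4 Analytic Methodology and Worked Examples

We treat $K$ and $X$ together. A *dose function* is a jointly measurable, nondecreasing random function $Y:[0,\infty)\to[0,\infty)$ with $Y(0)=0$ and $\mathbb E[Y(t)]<\infty$ for all $t$. Take i.i.d. copies $Y_j$, independent of the queue, and set

$$Z=\sum_{j\ne0}Y_j(O_{0j}).$$

The choice $Y(t)=I\{t>\theta\}$ gives $K$, and $Y(t)=\xi t$ gives $X$.

Let $\mathcal C$ be the class of nondecreasing concave functions $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. For $\varphi\in\mathcal C$ and a finite list $\mathbf w$ of overlaps, define

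$$\Phi(\mathbf w)=\mathbb E\,\varphi\Big(\sum_iY_i(w_i)\Big),\qquad \Delta(x\mid\mathbf w)=\Phi(\mathbf w,x)-\Phi(\mathbf w).$$

Thus $\Delta(x\mid\mathbf w)$ is the risk added by one further overlap of length $x$. These quantities are finite because $\varphi$ grows at most linearly. We write $a\wedge b$ for the minimum and $a\vee b$ for the maximum.

**Proposition 1.** *In every stationary system, for every dose function and every $\varphi\in\mathcal C$,*

$$\mathbb E\varphi(Z^{\mathsf B})\le\mathbb E\varphi(Z)\le \mathbb E\varphi(Z^{\mathsf B})+\mathbb E\sum_{k=1}^N\Delta\big(W_k\mid (W_k\wedge W_m)_{m\ne k}\big)\le2\,\mathbb E\varphi(Z^{\mathsf B}).\tag{3}$$

*For $\varphi(x)=x$ the last two inequalities are equalities, so $\mathbb E[Z]=2\mathbb E[Z^{\mathsf B}]$. If this mean is finite and $\varepsilon$ is an independent Bernoulli$(1/2)$ variable, then*

$$Z^{\mathsf B}\le_{\mathrm{cx}}\varepsilon Z.\tag{4}$$

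*That is, $\mathbb E\psi(Z)\ge2\,\mathbb E\psi(Z^{\mathsf B})$ for every convex $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$.*

*Proof of Proposition 1.* The first inequality holds because $Z^{\mathsf B}\le Z$.

The function $\Phi$ is symmetric and is unaffected by zero entries. Also,

$$\Delta(x\mid\mathbf w)=\mathbb E\big[\varphi(U+Y(x))-\varphi(U)\big],\qquad U=\sum_iY_i(w_i),$$

with $Y$ independent of $U$. Hence $\Delta\ge0$. By concavity, $\Delta(x\mid\mathbf w)$ does not increase when entries of $\mathbf w$ are enlarged or appended.

Add the later customers one at a time, in order of arrival. Only finitely many contribute, so

$$\Phi\big((O_{0j})_{j\ne0}\big)=\Phi(\mathbf W)+\sum_{j>0}\Delta\big(O_{0j}\mid(O_{0m})_{m<j,\,m\ne0}\big).$$

Take expectations, and in the $j$th term shift every index by $-j$. Stationarity and Tonelli's theorem give

$$\mathbb E\varphi(Z)=\mathbb E\varphi(Z^{\mathsf B})+\mathbb E\sum_{i<0}\Delta\big(O_{i0}\mid(O_{im})_{m<0,\,m\ne i}\big).\tag{5}$$

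The last sum is the risk that customer $0$ adds to the earlier customers.

Let $i_k$ be the earlier customer whose overlap with customer $0$ is $W_k$. Only $i_1,\dots,i_N$ contribute to the sum. Customers $i_k$ and $i_m$ are both present throughout $[0,W_k\wedge W_m)$, so

$$O_{i_ki_m}\ge W_k\wedge W_m.\tag{6}$$

For $m>k$, the right side equals $W_m$. The monotonicity of $\Delta$ therefore gives

$$\begin{aligned}\Delta\big(W_k\mid(O_{i_km})_{m<0,\,m\ne i_k}\big)&\le\Delta\big(W_k\mid(W_k\wedge W_m)_{m\ne k}\big)\\&\le\Delta(W_k\mid W_{k+1},\dots,W_N)\\&=\Phi(W_k,\dots,W_N)-\Phi(W_{k+1},\dots,W_N).\end{aligned}$$

Summed over $k$, the last line telescopes to $\Phi(\mathbf W)$, whose mean is $\mathbb E\varphi(Z^{\mathsf B})$. Substituting in (5) proves (3). If $\varphi(x)=x$, then $\Delta(x\mid\mathbf w)$ does not depend on $\mathbf w$, and every step is an equality.

Finally, suppose $\mathbb E[Z]<\infty$. Apply (3) to $\varphi(x)=x\wedge t$ and subtract from $\mathbb E[Z]=2\mathbb E[Z^{\mathsf B}]$. This gives $\mathbb E(\varepsilon Z-t)^+\ge\mathbb E(Z^{\mathsf B}-t)^+$ for all $t\ge0$. For nonnegative variables with equal means, these inequalities are equivalent to (4) (Shaked and Shanthikumar 2007, Section 3.A). $\square$

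Eq. (1) is the equality of means in (4), with $Y(t)=I\{t\ge\theta\}$ and $\theta>0$. Nonlinear choices of $\varphi$ remove the restriction to low prevalence.

**Corollary 1.** *Consider a stationary system under Model 1 or 2 with any $F$, or under Model 3 with concave $F$. For every $p\in(0,1)$,*

$$P^{\mathsf B}(p)\le P(p)\le2P^{\mathsf B}(p)\le pR_0^{\mathsf{sys}},\tag{7}$$

*and $P(p)/p\to R_0^{\mathsf{sys}}$ as $p\to0$. Under Model 1 we also have*

$$P(p)\le P^{\mathsf B}(p)+p\,\mathbb E\sum_{k=1}^NF(W_k)\prod_{m\ne k}g(W_k\wedge W_m)\le 2P^{\mathsf B}(p).\tag{8}$$

*Proof of Corollary 1.* For Model 1, take $Z=K$ and $\varphi(x)=1-q^x$. Then $\Delta(x\mid\mathbf w)=pF(x)\prod_i g(w_i)$, so (3) gives (8) and the first two inequalities in (7). For Model 2, condition on $\theta$. For Model 3, take $Z=X$ and $\varphi=F$.

The union bound, or the subadditivity of $F$ in Model 3, gives $P^{\mathsf B}(p)\le p\,\mathbb E\sum_kF(W_k)=pR_0^{\mathsf{sys}}/2$.

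Let $M$ be the number of customers that customer $0$ meets. Restricting to the event that exactly one of them is infectious gives $P(p)/p\ge\mathbb E\big[q^{M-1}\sum_{j\neq0}F(O_{0j})\big]$. This increases to $R_0^{\mathsf{sys}}$ as $p\downarrow0$. $\square$

The next result shows that no estimate based only on the distribution of $\mathbf W$ can guarantee a smaller factor than two, even with Poisson arrivals.

**Proposition 2.** *Let $\theta\sim\mathrm{Exp}(\alpha)$, $p\in(0,1)$ and $\delta>0$. Under Model 1, there are two stationary systems with the same Poisson arrivals and the same list $\mathbf W$ such that $P^{\mathsf B}(p)>0$, with $P(p)\le(1+\delta)P^{\mathsf B}(p)$ in the first and $P(p)\ge(2-\delta)P^{\mathsf B}(p)$ in the second.*

*Proof of Proposition 2.* Divide the arrivals, of rate $\lambda$, into consecutive blocks of $n+1$, with an independent uniform phase. Label the customers of a block $0,\dots,n$.

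- In the first system, customer $0$ leaves at $A_{n+1}$, and each $j\ge1$ leaves at $A_{j+1}$.
- In the second, customer $n$ leaves at $A_{n+1}$, and each $j<n$ leaves at $A_{j+2}$.

In both systems, customer $0$ overlaps with no earlier customer. Each $j\ge1$ overlaps with exactly one, for time $A_{j+1}-A_j$. With $r=p\alpha/(\alpha+\lambda)$, we get $P^{\mathsf B}(p)=nr/(n+1)$.

The contacts within a block form a star in the first system and a path in the second, and their durations are independent. The respective infection probabilities are

$$\frac{nr+1-(1-r)^n}{n+1}\qquad\text{and}\qquad\frac{2r+(n-1)(2r-r^2)}{n+1}.$$

As $n\to\infty$, their ratios to $P^{\mathsf B}(p)$ tend to $1$ and $2-r$. Choose $\lambda$ large and then $n$ large. $\square$

### 4.1 Comparing earlier and later customers

The proof of (1) in Kang et al. (2023) asserts that $K^{\mathsf A}$ and $K^{\mathsf B}$ have the same distribution. Their formula needs only equality of means, which always holds. For constant thresholds we can say exactly when the distributions agree.

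**Proposition 3.** *Consider a stationary system with a constant threshold $\ell\ge0$. Then $\mathbb E\varphi(K^{\mathsf A})\le\mathbb E\varphi(K^{\mathsf B})$ for all $\varphi\in\mathcal C$. The two distributions are equal if and only if, almost surely, there are no $i<j<0$ with*

$$O_{ij}>\ell,\qquad O_{i0}>\ell,\qquad O_{j0}\le\ell.\tag{9}$$

*Otherwise $P^{\mathsf A}(p)<P^{\mathsf B}(p)$ under Model 1 for every $p\in(0,1)$.*

*Proof of Proposition 3.* Call two customers neighbors if their overlap exceeds $\ell$. Let $i_1>\dots>i_n$ be the earlier neighbors of customer $0$, where $n=K^{\mathsf B}$. Let $m_k$ count the neighbors of $i_k$ with indices strictly between $i_k$ and $0$. Telescoping and shifting indices as in (5) gives

$$\mathbb E\varphi(K^{\mathsf A})=\mathbb E\sum_{k=1}^n\big(\varphi(m_k+1)-\varphi(m_k)\big).$$

By (6), the customers $i_1,\dots,i_n$ are pairwise neighbors, so $m_k\ge k-1$. Concavity bounds the sum by $\varphi(n)$.

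We have $m_k=k-1$ for all $k$ exactly when (9) does not occur. If this holds almost surely, then $\mathbb E\varphi(K^{\mathsf A})=\mathbb E\varphi(K^{\mathsf B})$ for all $\varphi\in\mathcal C$, and the generating functions coincide. Otherwise the bounded, strictly concave function $\varphi(x)=1-q^x$ gives a strict inequality. $\square$

If customers leave in order of arrival, then $O_{j0}\ge O_{i0}$ for $i<j<0$, and the distributions agree. For $\ell=0$ this is the classical equality of the queue lengths seen by arrivals and left by departures. In the M/M/$c$ queue with $c\ge2$, customer $j$ can come and go during the service of customer $i$. Then (9) has positive probability, and the distributions differ.

### 4.2 Finding the distribution of $K$ for the M/G/1 model

Consider an M/G/1/FCFS queue with arrival rate $\lambda$, service time $S>0$ and load $\rho=\lambda\mathbb E[S]<1$. Let $V$ be the stationary delay in queue, independent of $S$, and let $T=V+S$. Write $\widetilde S$ for the Laplace transform of $S$. For $0\le z<1$ and $s,\ell\ge0$, define

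$$\Pi_\ell(z,s)=\lambda\,\mathbb E\int_0^S I\{V+u>\ell\}\,e^{-\lambda(1-z)(V+u-\ell)-s(S-u)}\,du.$$

The Pollaczek–Khinchine formula gives

$$\Pi_0(z,s)=\frac{\lambda(1-\rho)(1-z)}{\widetilde S(\lambda-\lambda z)-z}\cdot\frac{\widetilde S(\lambda-\lambda z)-\widetilde S(s)}{s-\lambda+\lambda z},$$

read by continuity at $s=\lambda-\lambda z$.

Let $\Lambda(t)=\exp\big(-\lambda p\int_0^tF(u)\,du\big)$. This is the mean of the product of $g$ over the points of a rate-$\lambda$ Poisson process on $(0,t)$. If $\theta\sim\mathrm{Exp}(\alpha)$, then

$$\Lambda(t)=\sum_{k\ge0}b_ke^{-(\lambda p+k\alpha)t},\qquad b_k=e^{\lambda p/\alpha}\frac{(-\lambda p/\alpha)^k}{k!}.\tag{10}$$

**Proposition 4.** *In the M/G/1/FCFS queue, the following hold for all $p\in(0,1)$.*

*(a) If $\theta\sim\mathrm{Exp}(\alpha)$, then $\mathbb E[q^K]=\mathbb E[e^{-\alpha X}]=\sum_{k\ge0}b_k\Gamma(\lambda p+k\alpha)$. Here, with $z_j=q\widetilde S(s+j\alpha)$,*

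$$\Gamma(s)=\widetilde S(s)\left[1-\rho+\sum_{m\ge0}p^m\Big(\prod_{i=1}^m\widetilde S(s+i\alpha)\Big)\sum_{j=0}^m\frac{q\,\Pi_0(z_j,s+m\alpha)+p\,\Pi_0(z_j,s+(m+1)\alpha)}{\prod_{0\le i\le m,\,i\ne j}(z_j-z_i)}\right].$$

*(b) If $\theta=\ell$ is constant and $z=q\widetilde S(\lambda p)$, then*

$$\mathbb E[q^K]=z\,\Pi_\ell(z,\lambda p)+\mathbb E\big[e^{-\lambda p(V+S-\ell)^+};\,V\le\ell\big].$$

*(c) If $S\sim\mathrm{Exp}(\mu)$, then for every threshold distribution*

$$\mathbb E[q^K]=(\mu-\lambda)\int_0^\infty e^{-(\mu-\lambda)t}\Lambda(t)^2\,dt.$$

*Proof of Proposition 4.* Later arrivals are independent of $\mathbf W$ and of the tagged sojourn time $T$. One who arrives at time $t<T$ has overlap $T-t$. Hence (2) gives

$$\mathbb E[q^K]=\mathbb E\Big[\Lambda(T)\prod_{k=1}^Ng(W_k)\Big].\tag{11}$$

Let $N_\ell$ count the earlier customers still present at time $\ell$, and let $R_\ell$ be the residual service time at that instant. For $n\ge1$, the event $\{N_\ell=n\}$ says that customer $-n$ is in service at time $\ell$. The time $A_0-A_{-n}$ is Erlang$(n,\lambda)$ and independent of that customer's delay and service time. Therefore

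$$\mathbb E[e^{-sR_\ell};N_\ell=n]=\mathbb E\int_0^\infty\frac{\lambda^nt^{n-1}e^{-\lambda t}}{(n-1)!}\,I\{V\le t+\ell<V+S\}\,e^{-s(V+S-t-\ell)}\,dt.$$

Multiply by $z^{n-1}$, sum over $n$, and substitute $u=t+\ell-V$. The result is

$$\mathbb E\big[z^{N_\ell-1}e^{-sR_\ell};\,N_\ell\ge1\big]=\Pi_\ell(z,s).\tag{12}$$

Given $N_\ell=n$ and $R_\ell$, the service times of customers $-n+1,\dots,0$ remain i.i.d. copies of $S$.

(a) By (10) and (11), it suffices to show that $\Gamma(s)=\mathbb E[e^{-sT}\prod_kg(W_k)]$. The tagged service contributes the factor $\widetilde S(s)$, and an empty system contributes the term $1-\rho$.

Now condition on $N=L+1$ and $R_0$. Expand the factors $q+pe^{-\alpha W_k}$ of the $L$ waiting customers, and call a customer *chosen* if its second term is selected. A waiting customer's service time enters $T$, its own overlap, and the overlaps of those behind it. If $j$ chosen customers are behind it, it therefore contributes $z_j$ when unchosen and $p\widetilde S(s+(j+1)\alpha)$ when chosen.

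With $m$ customers chosen, the customer in service contributes $e^{-(s+m\alpha)R_0}(q+pe^{-\alpha R_0})$. Summing over the positions of the unchosen customers gives

$$\sum_{n_0+\dots+n_m=L-m}z_0^{n_0}\cdots z_m^{n_m}=\sum_{j=0}^m\frac{z_j^L}{\prod_{i\ne j}(z_j-z_i)}.$$

This is the divided-difference identity for $z^L$ at the distinct points $z_0,\dots,z_m$; both sides vanish if $L<m$. Averaging by (12) gives the $m$th term of $\Gamma$. All terms of the expansion are nonnegative, so the sum over $m$ may be interchanged with the expectation.

(b) Here $K^{\mathsf B}=N_\ell$ and $\Lambda(T)=e^{-\lambda p(T-\ell)^+}$. On $\{N_\ell=n\ge1\}$, the time $T-\ell$ is $R_\ell$ plus $n$ independent service times. By (12), these events contribute $z\Pi_\ell(z,\lambda p)$. The event $\{N_\ell=0\}$ says that the tagged delay is at most $\ell$, and it gives the second term.

(c) Finding $n$ customers, with departure times $t_1<\dots<t_n$ and with $T=t>t_n$, has joint density

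$$(1-\rho)\rho^n\mu^{n+1}e^{-\mu t}=(\mu-\lambda)e^{-(\mu-\lambda)t}\cdot\lambda^ne^{-\lambda t}.$$

Given $T=t$, the earlier overlaps thus form a rate-$\lambda$ Poisson process on $(0,t)$. Now apply (11). $\square$

For illustration, take an M/M/1 queue with $\rho=0.9$, $p=0.1$ and $\theta=0$. The low-prevalence estimate is $pR_0^{\mathsf{sys}}=1.8$. Eqs. (7) and (8) give $0.47\le P(p)\le0.73$, and the exact value is $9/14\approx0.64$.

### 4.3 Finding the distribution of $K$ for the M/M/$c$ model

With several servers, later arrivals can overtake the tagged customer, so (11) no longer applies. We handle this by revealing a waiting customer's arrival time and status only when that customer enters service.

Let $c\ge2$, $d=c-1$ and $\lambda<c\mu$, and let $\pi$ be the stationary distribution of the number in system. Consider functions $u_0,\dots,u_d$ and $f_0,\dots,f_{d-1}$ on $[0,\infty)$, and numbers $v_{n,k}$ for $0\le k\le n\le d$, that satisfy

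$$\begin{aligned}u_k'(x)&=(c\mu+k\alpha)u_k(x)-k\mu f_{k-1}(x)-(d-k)\mu f_k(x)-\mu\Lambda(x),\\ f_k'(x)&=-\lambda f_k(x)+\lambda q\,u_k(x)+\lambda pe^{-\alpha x}u_{k+1}(x).\end{aligned}\tag{13}$$

The boundary conditions are

$$\begin{gathered}u_k(0)=v_{d,k},\qquad f_k(0)=v_{d-1,k},\\ (\lambda+(n+1)\mu+k\alpha)v_{n,k}=\mu+\lambda qv_{n+1,k}+\lambda pv_{n+1,k+1}+k\mu v_{n-1,k-1}+(n-k)\mu v_{n-1,k}\quad(n<d).\end{gathered}\tag{14}$$

Terms with a zero coefficient are omitted.

**Proposition 5.** *Consider the M/M/$c$/FCFS queue with $\theta\sim\mathrm{Exp}(\alpha)$ and $p\in(0,1)$. Eqs. (13)–(14) have a unique bounded solution, and*

$$\begin{aligned}\mathbb E[q^K]=\mathbb E[e^{-\alpha X}]={}&\sum_{n=0}^d\pi(n)\sum_{k=0}^n\binom nkp^kq^{n-k}v_{n,k}\\&+\lambda\pi(d)\int_0^\infty e^{-(c\mu-\lambda)x}\Lambda(x)g(x)\sum_{k=0}^d\binom dk(pe^{-\alpha x})^kq^{d-k}u_k(x)\,dx.\end{aligned}\tag{15}$$

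*For all but countably many $\alpha$, the solution is the explicit convergent series (19) of Appendix A, whose constants solve a nonsingular finite linear system. At the remaining $\alpha$, the value of (15) follows by continuity.*

*Proof of Proposition 5.* Suppose the tagged customer is in service. Define the *cost* as its future exposure plus the sum of the ages of the infectious customers now waiting. We define three quantities, each the mean of $e^{-\alpha\cdot\text{cost}}$ from a different starting situation.

- For $v_{n,k}$, there are $n$ other customers in service, $k$ of them infectious, and nobody waits.
- For $u_k(x)$, there are $d$ others in service, $k$ of them infectious. The ages of the waiting customers form a rate-$\lambda$ Poisson process on $(0,x)$, with i.i.d. statuses.
- For $f_k(x)$, the waiting customers are as for $u_k(x)$. There are $d-1$ others in service, $k$ of them infectious, and one server has just been vacated.

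Start from the situation of $u_k(x)$ and condition on the time $t$ of the next service completion. The waiting ages are then Poisson on $(0,x+t)$. The exposure to waiting customers during the interval equals the increase in the total age of the infectious ones. Hence

$$u_k(x)=\int_0^\infty e^{-(c\mu+k\alpha)t}\big[k\mu f_{k-1}+(d-k)\mu f_k+\mu\Lambda\big](x+t)\,dt.\tag{16}$$

Conditioning on the age $y$ and status of the oldest waiting customer gives

$$f_k(x)=e^{-\lambda x}v_{d-1,k}+\int_0^x\lambda e^{-\lambda(x-y)}\big[qu_k(y)+pe^{-\alpha y}u_{k+1}(y)\big]\,dy.\tag{17}$$

Differentiating yields (13), and first-step analysis yields (14).

Conversely, every bounded solution of (13)–(14) satisfies (16)–(17). Take the difference of two bounded solutions, and let $M$ be the supremum of the absolute values of its $u$ and $v$ components. Eq. (17) bounds its $f$ components by $M$. Eq. (16) then bounds its $u$ components by $dM/c$. For $n<d$, Eq. (14) bounds its component $v_{n,k}$ by $M(\lambda+n\mu)/(\lambda+(n+1)\mu)$. Hence $M=0$, which proves uniqueness.

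An arrival that finds $n\le d$ customers enters service at once. This gives the first line of (15). An arrival that finds $c+m$ customers waits for $m+1$ departures, at times $t_1<\dots<t_m<x$. The joint density is

$$\pi(c+m)(c\mu)^{m+1}e^{-c\mu x}=\lambda\pi(d)e^{-(c\mu-\lambda)x}\cdot\lambda^me^{-\lambda x}.$$

Given the delay $x$, the first $m$ departures are therefore Poisson on $(0,x)$ and contribute $\Lambda(x)$. The departure at $x$ contributes $g(x)$. If $k$ of the $d$ remaining earlier customers are infectious, the exposure to them so far contributes $e^{-k\alpha x}$. The later arrivals have Poisson ages on $(0,x)$, and their ages equal their overlaps so far. They and all future exposure together contribute $u_k(x)$. This gives the second line of (15). The series is derived in Appendix A. $\square$

## 5 Interventions: Choosing the Order of Service

Consider $c\ge1$ servers, $\mathrm{Exp}(\mu)$ service requirements, renewal arrivals with positive interarrival times, and a finite or infinite occupancy limit. Assume that the mean number of customers admitted per busy period is finite. All metrics refer to admitted customers.

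We call a policy *admissible* if it meets three conditions.

- With $n$ customers present, it serves each at rate at most $\mu$ and serves at total rate $\mu\min(n,c)$.
- It uses only the past of the current busy period and independent randomization.
- It does not observe service requirements, infection statuses or thresholds.

This class includes FCFS, processor sharing, random order, and preemptive last-come-first-serve (PLCFS), which serves the $c$ most recent arrivals present. We say that $\theta$ has *decreasing failure rate* (DFR) if $\bar F=1-F$ is positive and log-convex. Exponential and hyperexponential thresholds are DFR.

**Proposition 6.** *For every admissible policy $\mathsf Q$, every $p\in(0,1)$ and every $\varphi\in\mathcal C$,*

$$\mathbb E_{\mathrm{PLCFS}}\,\varphi(X)\le\mathbb E_{\mathsf Q}\,\varphi(X)\le\mathbb E_{\mathrm{FCFS}}\,\varphi(X).$$

*If $\theta$ is DFR, the same inequalities hold for $K$. Consequently, PLCFS minimizes and FCFS maximizes $P(p)$ at every prevalence, under Model 1 with DFR thresholds and under Model 3 with concave $F$.*

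*Proof of Proposition 6.* The total departure rate depends only on the number present. We may therefore use the same arrival and departure epochs under all policies. At each departure, rank the $n$ customers present from oldest to newest, and let $m=\min(n,c)$.

Under FCFS the departing rank is uniform on $\{1,\dots,m\}$. Under PLCFS it is uniform on $\{n-m+1,\dots,n\}$. Under $\mathsf Q$ each rank has conditional probability at most $1/m$, so its conditional distribution lies stochastically between these two. Generate the three ranks from one independent uniform variable per departure, using quantile functions. At every departure,

$$r_{\mathrm{FCFS}}\le r_{\mathsf Q}\le r_{\mathrm{PLCFS}}.$$

Fix the epochs of one busy period. Any sequence of ranks determines all of its sojourns. Its *total risk* is the sum over customers $j$ of $\mathbb E\varphi(X_j)$, where $X_j$ is $X$ computed for customer $j$ and the expectation is over statuses. For $K$, the total risk is defined in the same way, with expectation over thresholds.

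Raise one rank from $r$ to $r+1$ and keep all the others fixed. Of the two customers with these ranks, the survivor has rank $r$ afterwards in either case. The change therefore exchanges their departure times and affects no other sojourn. Before the change the older one leaves first, and after it the newer one does. Appendix B shows that such an exchange cannot increase the total risk.

Total risk is thus nonincreasing in each rank, so it is ordered pathwise across the three policies. Take expectations and divide by the common mean number of customers per busy period. The renewal-reward theorem gives the inequalities. For the last claim, take $\varphi(x)=1-q^x$ with $K$, or $\varphi=F$ with $X$. $\square$

## 6 Model Modifications and Concluding Remarks

Proposition 1 accommodates heterogeneous customers. Differences in infectiousness or mask use that are i.i.d. and independent of the queue can be built into the dose function. The tagged customer's own susceptibility can be handled by conditioning, since (3) is preserved under mixtures.

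The results have three limits. Eq. (6) uses a well-mixed facility, so position-dependent transmission is not covered. Corollary 1 requires a concave dose-response curve under cumulative exposure. Proposition 6 makes no claim about infection probabilities under constant thresholds. Exact distributions for networks with overtaking are a natural next problem; for these systems, Corollary 1 already reduces estimation within a factor of two to the overlaps with customers found on arrival.

## Appendix A: The Series Solution in Proposition 5

Order the unknown functions as $\mathbf y=(u_0,f_0,\dots,u_{d-1},f_{d-1},u_d)^\top$. Then (13) reads

$$\mathbf y'=(G+e^{-\alpha x}H)\mathbf y-\mu\Lambda(x)\mathbf e.$$

The vector $\mathbf e$ has ones in the $u$ coordinates and zeros elsewhere. The matrix $H$ has entries $\lambda p$ in the positions $(f_k,u_{k+1})$ and zeros elsewhere. The matrix $G$ collects the constant coefficients. It is block lower triangular, with diagonal blocks

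$$\begin{pmatrix}c\mu+k\alpha&-(d-k)\mu\\ \lambda q&-\lambda\end{pmatrix}\quad(0\le k<d),\qquad\text{and}\qquad(c\mu+d\alpha).$$

The number $-\sigma$ is an eigenvalue of block $k<d$ exactly when

$$(c\mu+k\alpha+\sigma)(\lambda-\sigma)=\lambda q(d-k)\mu.\tag{18}$$

The left side is a concave quadratic in $\sigma$. It exceeds the right side at $0$ and at $\lambda p$, and it is smaller at $\lambda$. So (18) has one negative root and one root $\sigma_k\in(\lambda p,\lambda)$. On this interval, raising $k$ raises the left side and lowers the right side. Hence $\sigma_0<\dots<\sigma_{d-1}$. The nonpositive eigenvalues of $G$ are exactly the simple eigenvalues $-\sigma_k$.

Assume that no two of $\lambda p,\sigma_0,\dots,\sigma_{d-1}$ differ by a positive integer multiple of $\alpha$. Each difference is a bounded real-analytic function of $\alpha\in(0,\infty)$. For each $m\ge1$, it therefore equals $m\alpha$ only at isolated points, so the assumption excludes at most countably many $\alpha$. Since $\mathbb E[e^{-\alpha X}]$ is continuous in $\alpha$, its values at the excluded points are obtained as limits.

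Let $\mathbf y_{k,0}$ be an eigenvector of $G$ for $-\sigma_k$, let $\mathbf z_{-1}=0$, and define

$$\begin{aligned}\mathbf y_{k,m}&=-\big(G+(\sigma_k+m\alpha)I\big)^{-1}H\mathbf y_{k,m-1}&&(m\ge1),\\ \mathbf z_m&=\big(G+(\lambda p+m\alpha)I\big)^{-1}\big(\mu b_m\mathbf e-H\mathbf z_{m-1}\big)&&(m\ge0).\end{aligned}$$

The inverses exist by assumption and have norm $O(1/m)$. By induction, all these vectors have norm at most $C^{m+1}/m!$ for some constant $C$. For any constants $\beta_0,\dots,\beta_{d-1}$, the series

$$\mathbf y(x)=\sum_{m\ge0}\mathbf z_me^{-(\lambda p+m\alpha)x}+\sum_{k=0}^{d-1}\beta_k\sum_{m\ge0}\mathbf y_{k,m}e^{-(\sigma_k+m\alpha)x}\tag{19}$$

is therefore bounded and may be differentiated term by term. By (10), it solves (13).

Substituting (19) in (14) gives a square linear system for the $\beta_k$ and $v_{n,k}$. A solution of its homogeneous version yields a bounded solution of the homogeneous form of (13)–(14). That solution vanishes, by the uniqueness argument in the proof of Proposition 5. Thus all $v_{n,k}$ are zero, and the double sum in (19) is identically zero.

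If some $\beta_k$ were nonzero, take the least such $k$. Multiplying the double sum by $e^{\sigma_kx}$ and letting $x\to\infty$ would give $\beta_k\mathbf y_{k,0}=0$, a contradiction. The linear system is therefore nonsingular, and its solution makes (19) the required bounded solution. $\square$

## Appendix B: The Exchange Step in Proposition 6

There are consecutive intervals $J_1,J_2,J_3$ such that, before the exchange, the older customer $i$ stays for $J_1\cup J_2$ and the newer customer $j$ stays for $J_2\cup J_3$. Afterwards they stay for $J_1\cup J_2\cup J_3$ and $J_2$, respectively. Their mutual overlap is $|J_2|$ in both cases.

For any other customer $m$, let $x_m,y_m,z_m$ be the times it spends in the facility during $J_1,J_2,J_3$. When computing the risks of $i$ and $j$, represent their mutual overlap by one extra index with $(x,y,z)=(0,|J_2|,0)$. This is legitimate because total risk depends only on marginal distributions. We repeatedly use the concavity inequality

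$$\varphi(b+x)+\varphi(b+z)\ge\varphi(b+x+z)+\varphi(b)\qquad(b,x,z\ge0).\tag{20}$$

**The variable $X$, customers $i$ and $j$.** Apply (20) with $b=\sum_m\xi_my_m$, $x=\sum_m\xi_mx_m$ and $z=\sum_m\xi_mz_m$. The left side gives their combined risk before the exchange, and the right side gives it afterwards.

**The variable $X$, another customer $m$.** If $\xi_i=\xi_j$, the exposure of $m$ is unchanged. Otherwise each of $i$ and $j$ is equally likely to be the infectious one. Given its exposure $b$ to everyone else, the risk of $m$ changes from

$$\tfrac12\big[\varphi(b+x_m+y_m)+\varphi(b+y_m+z_m)\big]\quad\text{to}\quad\tfrac12\big[\varphi(b+x_m+y_m+z_m)+\varphi(b+y_m)\big].$$

By (20), this is not an increase.

**The variable $K$, customers $i$ and $j$.** Log-convexity gives

$$\bar F(x+y)\bar F(y+z)\le\bar F(x+y+z)\bar F(y).\tag{21}$$

Independently for each index $m$, take independent indicators $e_1,e_2,e_3$ that vanish with respective probabilities

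$$\frac{\bar F(x_m+y_m)}{\bar F(y_m)},\qquad \bar F(y_m),\qquad \frac{\bar F(y_m+z_m)}{\bar F(y_m)}.$$

Put $a_m=e_1\vee e_2$ and $a'_m=e_2\vee e_3$. Then $\sum_ma_m$ and $\sum_ma'_m$ have the distributions of $K_i$ and $K_j$ before the exchange. By (20),

$$\varphi\Big(\sum_m a_m\Big)+\varphi\Big(\sum_m a'_m\Big)\ge\varphi\Big(\sum_m a_m\vee a'_m\Big)+\varphi\Big(\sum_m a_m\wedge a'_m\Big).$$

Eq. (21) gives $\mathbb P(a_m\vee a'_m=1)\ge F(x_m+y_m+z_m)$. Also $\mathbb P(a_m\wedge a'_m=1)\ge F(y_m)$. The two sums on the right thus stochastically dominate $K_i$ and $K_j$ after the exchange. Since $\varphi$ is nondecreasing, the combined risk of $i$ and $j$ does not increase.

**The variable $K$, another customer $m$.** Write $K_m=K'+B$, where $B\in\{0,1,2\}$ is the contribution of $i$ and $j$. The variable $K'$ is independent of $B$ and unaffected by the exchange. Let $\delta_1\ge\delta_2\ge0$ be the two successive unit increments of $\varphi$ starting at $K'$. Then

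$$\varphi(K'+B)=\varphi(K')+(\delta_1-\delta_2)I\{B\ge1\}+\delta_2B.$$

By (21), the exchange does not increase $\mathbb P(B\ge1)$. A log-convex $\bar F$ is convex, so $F$ is concave, and (20) applied to $F$ shows that $\mathbb E[B]$ does not increase either. Hence the risk of $m$ does not increase. $\square$
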